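# Communication can make distributed SGD diverge: exact trade-offs for Local-SGD with large step size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local-SGD sits between one-shot averaging and mini-batch averaging, and one expects it to converge whenever both of them do. We compute its almost sure rate on least-squares problems and find that this expectation is wrong. With $P$ machines and $N$ local steps, the rate has an explicit limit as $N\to\infty$ with $(\log P)/N$ fixed. The formula holds for almost every step size and under a moment condition alone, so it covers all finite data sets. The worst rate over all schedules equals the growth rate of the *first* absolute moment of serial SGD, which identifies the critical step size for safe communication. For irreducible inputs in dimension at least two we obtain a dichotomy. Either all nonzero inputs have the same norm, or there is a range of step sizes at which one-shot averaging and every mini-batch size converge, while Local-SGD diverges for a window of phase lengths $N\asymp\log P$. The same phenomenon occurs at interpolating minima of nonlinear models.

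## 1 Introduction

Stochastic gradient descent (SGD) minimizes a function $F:\mathbb R^d\to\mathbb R$ through the recursion $w_k=w_{k-1}-\eta g_k(w_{k-1})$, where the $g_k$ are independent unbiased estimates of $F'$. On $P$ machines, one must decide when the workers average their iterates. *Mini-batch averaging* (**MBA**) does so after every step, *one-shot averaging* (**OSA**) only at the end, and *Local-SGD* every $N$ steps.

Patel and Dieuleveut (2019) analyze the three schemes together. Their bounds rank MBA first and OSA last, and show how often Local-SGD should communicate to keep up with MBA. They warn that this ranking compares upper bounds, and they ask for lower bounds. They also require the step size to be small enough for every individual sample.

Serial SGD often tolerates larger steps, because a few expanding updates are outweighed by many contracting ones. Mini-batching often tolerates larger steps too, because it dilutes those updates. We ask what happens in between. The answer is that the two mechanisms interfere: an expanding run can grow too large to be diluted, and is then passed to all the machines before it has time to die out.

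Our contributions are as follows.

1) We determine the limiting almost sure rate of Local-SGD on each quadratic problem, with matching upper and lower bounds (Theorem 2).

2) We identify the worst rate that any averaging rule can produce, even one that sees the iterates. Periodic Local-SGD approaches it. This gives the exact critical step size $\eta_1$ for safe communication (Theorem 3).

3) We show that for least squares the ranking of the three schemes is exact for expected convex losses (Proposition 1). For almost sure convergence it fails unless the inputs are normalized (Theorem 5). Two machines suffice for a failure, at a step size arbitrarily far below those that every mini-batch size tolerates (Proposition 6).

4) We extend the failure to interpolating minima of smooth nonlinear models (Theorem 7).

Section 2 contains the algorithms, earlier work and assumptions. Sections 3 and 4 state and interpret the results, and the Appendix proves them.

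## 2 Algorithms and setting

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $\log_\pm x=\max(\pm\log x,0)$.

### 2.1 Local-SGD algorithm

Let $F$ be quadratic with minimizer $w^\star$. A stochastic gradient has the form $g(w)=H(w-w^\star)+\xi$, where $H$ is a random symmetric positive semidefinite matrix and $\xi$ is centered. Least-squares regression with input $X$ has $H=XX^\top$, and $\xi=0$ when the labels are noiseless. Samples are independent across steps and machines. Put

$$\Sigma=\mathbb EH,\qquad A=I-\eta H,\qquad \bar A=I-\eta\Sigma,\qquad \Pi_N=A_N\cdots A_1,$$

where the $A_k$ are independent copies of $A$.

In phase $t$, each machine runs $N$ steps from $\hat w^{t-1}$, and $\hat w^t$ is the mean of the $P$ results. When $\xi=0$,

$$\hat w^t-w^\star=M_t(\hat w^{t-1}-w^\star),\qquad M_t\ \text{ i.i.d. copies of }\ M=\frac1P\sum_{p=1}^P\Pi_N^{(p)}.$$

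By Furstenberg and Kesten (1960), the *rate per local step* exists almost surely:

$$\lambda(N,P)=\lim_{C\to\infty}\frac{\log\|M_C\cdots M_1\|}{CN}=\inf_{C\ge1}\frac{\mathbb E\log\|M_C\cdots M_1\|}{CN}.\tag{1}$$

We say that the algorithm *converges* if $\lambda<0$ and *diverges* if $\lambda>0$.

These terms remain meaningful when $\xi\neq0$. If $\lambda<0$, the starting point is forgotten geometrically. If $\lambda>0$, the starting points with a bounded trajectory lie in a proper affine subspace. The iterates are then almost surely unbounded from almost every starting point.

**Special cases.**

| Algorithm | Rate per local step |
|---|---|
| Serial SGD | $\lambda_{\rm SGD}=\lambda(1,1)$ |
| OSA, any fixed $P$ | at most $\lambda_{\rm SGD}$ |
| MBA, batch size $P$ | $\lambda(1,P)$ |
| Gradient descent | $\lambda_{\rm GD}=\log\lVert\bar A\rVert$ |

### 2.2 Related work

**Local-SGD.** Zhang et al. (2016), Stich (2019) and Patel and Dieuleveut (2019) bound expected errors. Jain et al. (2018) treat mini-batching and model averaging for least squares. Worst-case lower bounds appear in Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2026). They concern expected error under noise of bounded variance. Crawshaw et al. (2025) study large steps for local gradient descent on logistic regression. We know of no earlier determination of the almost sure rate of Local-SGD.

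**Stability of SGD.** Wu et al. (2018) and Mulayoff and Michaeli (2024) study mean-square stability. Gürbüzbalaban et al. (2021, 2022) use products of random matrices to study heavy tails in serial and decentralized SGD. Chemnitz and Engel (2024) relate the stability of interpolating minima under SGD to a Lyapunov exponent. Section 4 follows their point of view.

**Random energy models.** For $d=1$, $M$ is the partition function of a random energy model (Derrida, 1981) with signs. The phases of such scalar sums are known (Derrida et al., 1993; Ben Arous et al., 2005; Kabluchko and Klimovsky, 2014), and the shape of our formula comes from that literature. Ecologists also know that mixing declining populations can produce growth (Jansen and Yoshimura, 1998). There the mean dynamics grows as well, whereas in Theorem 5 it contracts. The additional work here concerns noncommuting factors, arbitrary discrete laws, and the product over phases.

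**Matrix products.** Joining products by short connecting words is an idea used by Feng (2009). The norm in Appendix D is an extremal norm in the sense of Protasov (1997). We prove the versions that we need.

### 2.3 Assumptions

**A1 (Moments).** $\mathbb E\|H\|^q<\infty$ for some $q>2$.

**A2 (Irreducibility).** $H$ is not almost surely constant, and the matrices in its support have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.

A2 costs no generality when computing rates. Since the matrices are symmetric, $\mathbb R^d$ is an orthogonal sum of minimal invariant subspaces, and $\lambda(N,P)$ is the largest of the rates on these subspaces. On each one, either A2 holds, or $H$ is constant and the algorithm is gradient descent.

Theorem 5 also uses the following assumption.

**Q1 (Least squares).** $H=XX^\top$ and $d\ge2$.

Under Q1, A2 says that the inputs are not contained in $V\cup V^\perp$ for any subspace $V\ne\{0\},\mathbb R^d$.

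**Learning rate.** We call $\eta>0$ *regular* if:

- **(R1)** no two eigenvalues of $\bar A$, equal or distinct, sum to zero;
- **(R2)** there is a constant $c_\eta$ such that, for all $N$ and $P$, $M$ is almost surely invertible and
$$\big(\mathbb E\log_+^2\|M^{-1}\|\big)^{1/2}\le c_\eta N(1+\log NP).$$

For every law of $H$ satisfying A1, Lebesgue-almost every $\eta$ is regular (Lemma 8). Some exceptions are unavoidable. If $d=1$, $H\in\{1,3\}$, $\eta=1/2$ and $P$ is even, then $M=0$ with positive probability, so $\lambda=-\infty$.

## 3 Main results

All results are expressed through the moment exponents of *serial* SGD,

$$\Lambda(s)=\lim_{N\to\infty}\frac1N\log\mathbb E\|\Pi_N\|^s=\inf_{N\ge1}\frac1N\log\mathbb E\|\Pi_N\|^s,\qquad 0<s<q.$$

The function $\Lambda$ is convex, and

$$\Lambda(1)\ge\lambda_{\rm GD},\qquad \inf_s\frac{\Lambda(s)}s=\lambda_{\rm SGD}\ge\frac1d\,\mathbb E\log|\det A|.\tag{2}$$

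The equality follows from (1) by exchanging the infima over $s$ and $N$. In particular, $\Lambda$ is finite when $\eta$ is regular.

**Sketch of the proof.** The $P$ terms of $M$ have exponentially different sizes. Their average is governed by its largest terms, by its fluctuations, or by its mean. Fractional moments give the upper bound. For the lower bound, we show that the terms cancel only with exponentially small probability, whatever the incoming direction. Such rare cancellations could still decide the long-run rate if they were nearly exact. We rule this out for almost every step size by viewing $\det M$ as a polynomial in $\eta$.

### 3.1 Comparison with MBA and OSA in expectation

A *schedule* for $n$ steps is a set $\mathcal T\subseteq\{1,\dots,n\}$ of communication times that contains $n$. Let $\breve w^{\mathcal T}_k$ be the mean of the $P$ iterates at step $k$.

**Proposition 1 (Communication helps in expectation).** *Assume that $H$ and $\xi$ are integrable. For any deterministic step sizes, any schedules $\mathcal T\subseteq\mathcal T'$ and any convex function $\Phi$,*

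$$\mathbb E\,\Phi(\breve w_1^{\mathcal T'},\dots,\breve w_n^{\mathcal T'})\le\mathbb E\,\Phi(\breve w_1^{\mathcal T},\dots,\breve w_n^{\mathcal T}).$$

**Interpretation.** On quadratic problems, MBA is exactly the best schedule and OSA exactly the worst for the expected risk. This holds for both the last iterate and the Polyak–Ruppert average. No analysis of expected convex losses can therefore detect the effect described next.

### 3.2 Almost sure rate of Local-SGD

For $\rho>0$, define

$$h_\rho(s)=\frac{\Lambda(s)-(s-1)\rho}{s},\qquad \psi_-(\rho)=\inf_{0<s\le1}h_\rho(s),\qquad \psi_+(\rho)=\inf_{1\le s\le2}h_\rho(s),$$

and put $\psi=\min(\psi_-,\psi_+)$.

**Theorem 2 (Exact rate).** *Assume A1 and A2, and let $\eta$ be regular. If $N\to\infty$ and $(\log P)/N\to\rho\in(0,\infty)$, then*

$$\lambda(N,P)\longrightarrow\varphi(\rho):=\min\Big\{\psi_-(\rho),\ \max\{\lambda_{\rm GD},\psi_+(\rho)\}\Big\}.$$

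**Interpretation.** The parameter $\rho$ is the communication frequency multiplied by $\log P$. Let $a$ be a subgradient of $\Lambda$ at $1$, and set $\rho_1=a-\Lambda(1)$. This is nonnegative because $\Lambda(0+)=0$. Convexity gives

$$h_\rho(s)\ge\Lambda(1)+(\rho-\rho_1)\frac{1-s}s,\qquad h_\rho(1)=\Lambda(1).\tag{3}$$

There are thus two regimes.

- For $\rho\le\rho_1$, we have $\varphi=\psi_-$, which *rises* from $\lambda_{\rm SGD}$ to $\Lambda(1)$. More communication is harmful.
- For $\rho\ge\rho_1$, we have $\varphi=\max\{\lambda_{\rm GD},\psi_+\}$, which *falls* from $\Lambda(1)$ to $\lambda_{\rm GD}$. More communication is helpful.

The peak also bounds much more general methods. An *averaging rule* mixes the $P$ iterates after every step by a doubly stochastic matrix, which may depend on everything observed so far. This includes gossip and adaptive phase lengths.

**Theorem 3 (The first moment decides).** *Assume A1 and A2.*

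1. *For every $\eta$, every $P$ and every averaging rule, the iterates with $\xi=0$ satisfy almost surely*
$$\limsup_{k\to\infty}\frac1k\log\max_p\|w_{p,k}-w^\star\|\le\Lambda(1).$$
*If $\eta$ is regular, then $\sup_{N,P}\lambda(N,P)=\Lambda(1)$.*
2. *There is $\eta_1\in(0,2/\|\Sigma\|]$ such that $\Lambda(1)<0$ for $\eta<\eta_1$ and $\Lambda(1)>0$ for $\eta>\eta_1$.*

**Interpretation.** Below $\eta_1$, every averaging rule converges. At almost every step size above $\eta_1$, some periodic schedule diverges. Once $N$ and $P$ are free, an adversary who watches the iterates can do no more damage than a fixed clock.

### 3.3 Divergence between two convergent extremes

**Corollary 4 (Forbidden phase lengths).** *Assume A1 and A2. Let $\eta>\eta_1$ be regular, with $\lambda_{\rm SGD}<0$ and $\lambda_{\rm GD}<0$. Then*

$$\rho_-=\sup_{0<s<1}\frac{\Lambda(s)}{s-1}\qquad\text{and}\qquad\rho_+=\inf_{1<s\le2}\frac{\Lambda(s)}{s-1}$$

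*satisfy $0<\rho_-<\rho_+<\infty$. For every $\varepsilon\in(0,1)$ and all large $P$, Local-SGD diverges if*

$$(1+\varepsilon)\frac{\log P}{\rho_+}\le N\le(1-\varepsilon)\frac{\log P}{\rho_-},\tag{4}$$

*and converges if $N\le(1-\varepsilon)(\log P)/\rho_+$ or $N\ge(1+\varepsilon)(\log P)/\rho_-$.*

The next theorem determines which least-squares problems have such step sizes.

**Theorem 5 (Dichotomy).** *Assume A1, A2 and Q1.*

1. *If $\|X\|\in\{0,R\}$ almost surely, then $\eta_1=2/R^2$. Whenever serial SGD converges, so does every averaging rule.*
2. *If there is no such $R$, there is $\eta'>\eta_1$ such that, for every $\eta<\eta'$, serial SGD, gradient descent, OSA and MBA all converge, for every $P$. For almost every $\eta\in(\eta_1,\eta')$ and all large $P$, Local-SGD diverges in the window (4).*

**Interpretation.** The second case includes every nondegenerate Gaussian design with $d\ge2$, and every irreducible data set with two nonzero inputs of different norms. The loss is convex and the machines sample from the same distribution, so the divergence is caused by communication alone. Normalizing the inputs removes it.

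The interval $(\eta_1,\eta')$ may be short. The following example shows that the gap can also be arbitrarily large, and that it does not require many machines.

**Proposition 6 (Two machines).** *There is an absolute constant $\varepsilon>0$ with the following property. For every $\eta_0>0$, there is a one-dimensional least-squares problem with two input values and $1\le F''\le5$ such that:*

- *OSA and MBA converge for every $P$ and every step size in $(0,\varepsilon]$;*
- *Local-SGD with $P=2$ diverges for some $N$ and some step size below $\eta_0$.*

## 4 Main results: nonlinear models

Let $f_1,\dots,f_n:\mathbb R^D\to\mathbb R$ be twice continuously differentiable, with $n\ge2$. They may be the predictions of a smooth neural network on its training set. Each SGD step draws $i$ uniformly and follows the gradient of $\frac12(f_i(w)-y_i)^2$. A point is *interpolating* if $f_i(w)=y_i$ for all $i$. Fix such a point $w^\star$, and let $G_{ij}=\langle\nabla f_i(w^\star),\nabla f_j(w^\star)\rangle$.

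We say that $w^\star$ *attracts* an algorithm if the following holds for every neighborhood of $w^\star$. The probability that the synchronized iterates stay in it and converge to an interpolating point tends to one as the starting point tends to $w^\star$.

We say that $w^\star$ *repels* an algorithm if the synchronized iterates almost surely leave some fixed neighborhood, from every non-interpolating starting point in it.

**Theorem 7 (Interpolating minima).** *Suppose that $G$ is invertible, that the graph of its nonzero entries is connected, and that its diagonal is not constant. Then there are $0<\eta_1<\eta'$ such that, for almost every $\eta\in(\eta_1,\eta')$:*

- *$w^\star$ attracts SGD with every batch size $P\ge1$;*
- *$w^\star$ repels Local-SGD for all large $P$ and all $N$ in a window of the form (4).*

**Interpretation.** Local-SGD can reject a minimum that no choice of batch size rejects. Its selection among minima therefore cannot be summarized by an effective batch size at the same step size. Lin et al. (2020) report that local steps change generalization, and Gu et al. (2023) explain this through a slow drift at small step sizes. Theorem 7 gives a separate mechanism at large step sizes. We make no claim about its effect on generalization.

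## 5 Conclusion

On quadratic problems, more communication always improves expected convex losses. Along a single run, the trade-off has a peak, whose height is the first-moment exponent of serial SGD. Above the critical step size $\eta_1$, this peak can place divergent schedules between two convergent extremes.

These results do not conflict with the bounds of Patel and Dieuleveut (2019), whose step sizes lie below $\eta_1$. Theorem 2 is asymptotic and keeps the problem fixed. Finite-size corrections, and the width of the window in high dimension, remain open.

## References

- G. Ben Arous, L. Bogachev, S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields*, 2005.
- D. Chemnitz, M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.
- M. Crawshaw, B. Woodworth, M. Liu. Constant stepsize Local GD for logistic regression: acceleration by instability. arXiv:2506.13974, 2025.
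- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- B. Derrida, M. Evans, E. Speer. Mean field theory of directed polymers with random complex weights. *Comm. Math. Phys.*, 1993.
- D.-J. Feng. Lyapunov exponents for products of matrices and multifractal analysis, II. *Israel J. Math.*, 2009.
- H. Furstenberg, H. Kesten. Products of random matrices. *Ann. Math. Statist.*, 1960.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
- X. Gu, K. Lyu, L. Huang, S. Arora. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.
- M. Gürbüzbalaban, U. Şimşekli, L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
- M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan, L. Zhu. Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689, 2022.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
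- V. Jansen, J. Yoshimura. Populations can persist in an environment consisting of sink habitats only. *PNAS*, 1998.
- T. Lin, S. Stich, K. K. Patel, M. Jaggi. Don't use large mini-batches, use Local SGD. *ICLR*, 2020.
- R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. *COLT*, 2024.
- K. K. Patel, A. Dieuleveut. Communication trade-offs for synchronized distributed SGD with large step size. arXiv:1904.11325, 2019.
- K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- V. Protasov. The generalized joint spectral radius: a geometric approach. *Izv. Math.*, 1997.
- B. Rogozin. On the increase of dispersion of sums of independent random variables. *Theory Probab. Appl.*, 1961.
- S. Stich. Local SGD converges fast and communicates little. *ICLR*, 2019.
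- B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.
- B. Woodworth et al. Is Local SGD better than minibatch SGD? *ICML*, 2020.
- L. Wu, C. Ma, W. E. How SGD selects the global minima in over-parameterized learning. *NeurIPS*, 2018.
- J. Zhang, C. De Sa, I. Mitliagkas, C. Ré. Parallel SGD: when does averaging help? arXiv:1606.07365, 2016.

---

# Supplementary material

Appendix A proves the two propositions. Appendix B contains the lemmas on cancellation, and Appendices C to F prove the theorems.

Let $\mathcal S$ be the support of $A$. A *word* is a finite, possibly empty, product of elements of $\mathcal S$. The transpose of a word is a word. Under A2, the images of any nonzero vector under all words span $\mathbb R^d$. We often use the following fact: a closed condition on finitely many independent copies of $A$ that holds almost surely holds for all choices in $\mathcal S$.

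We rely on two classical inequalities.

- **von Bahr and Esseen (1965).** For independent centered real variables and $1\le s\le2$, we have $\mathbb E|\sum_pZ_p|^s\le2\sum_p\mathbb E|Z_p|^s$.
- **Kolmogorov–Rogozin (Rogozin, 1961).** Put $\mathcal Q(Z,r)=\sup_t\mathbb P(t\le Z\le t+r)$. There is an absolute constant $c_0$ such that, for independent copies $Z_p$ of $Z$ and $r\ge r_0>0$,
$$\mathcal Q\Big(\sum_{p=1}^PZ_p,\,r\Big)\le\frac{c_0\,r}{r_0\sqrt{P(1-\mathcal Q(Z,r_0))}}.\tag{5}$$

## A Proofs of the propositions

### A.1 Proof of Proposition 1

It suffices to add one time $t$ to $\mathcal T$. Let $t'$ be the next time in $\mathcal T$. Run the schedule $\mathcal T$, but permute the $P$ sample streams on $(t,t']$ by an independent uniform permutation $\sigma$. This does not change the law of the run.

Condition on the samples. For $t<k\le t'$, stream $j$ defines an affine map $T_{j,k}$ from the iterate at time $t$ to the iterate at time $k$. Hence

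$$\mathbb E_\sigma\,\frac1P\sum_pT_{\sigma(p),k}(w_{p,t})=\frac1P\sum_jT_{j,k}(\breve w_t)=\breve w_k^{\mathcal T\cup\{t\}}.$$

The earlier means agree under the two schedules, and the later means are the same affine functions of the mean at time $t'$. The trajectory under $\mathcal T\cup\{t\}$ is therefore a conditional expectation of the permuted trajectory under $\mathcal T$. Jensen's inequality concludes. ∎

### A.2 Proof of Proposition 6

Let $c=\max_{u>0}u^{-1}\log|1-u|$, attained at $u_*$. This function is nonpositive on $(0,2]$ and has positive derivative on $[2,3]$. So $\theta:=u_*-1>2$ and $\log\theta=cu_*$. Taking $u=4$ shows that $c>1/4$.

Fix $\varepsilon\in(0,1/2)$. Let $H=1+b$ with probability $p$ and $H=1$ otherwise, where $pb=(1-\varepsilon)/c$. Then $1\le\mathbb EH\le5$.

A mini-batch has Hessian $1+H'$, with $H'\ge0$ and $\mathbb EH'=(1-\varepsilon)/c$. For any step size $\gamma\le\varepsilon$,

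$$\mathbb E\log|1-\gamma(1+H')|\le\log(1-\gamma)+\frac{\gamma(1-\varepsilon)}{1-\gamma}\le\log(1-\gamma)+\gamma<0.$$

Thus MBA converges for every $P$. The case $P=1$ shows that OSA does too.

Now define $\eta$ by

$$\frac\eta{1-\eta}=\frac{u_*}b=\frac{p\log\theta}{1-\varepsilon},$$

so that $\eta\to0$ as $p\to0$. Then $\Pi_N=(1-\eta)^N(-\theta)^Z$, with $Z$ binomial with parameters $(N,p)$. Since $\theta>2$, two machines give $|M|\ge\frac14(1-\eta)^N\theta^{\max(Z,Z')}$.

Take $N=\lfloor1/(\varepsilon p)\rfloor$. Using $\log(1-\eta)\ge-\eta/(1-\eta)$, we get

$$N\lambda(N,2)\ge\Big(\tfrac12\mathbb E|Z-Z'|-\frac{Np\varepsilon}{1-\varepsilon}\Big)\log\theta-\log4\ge\Big(\tfrac12\mathbb E|Z-Z'|-4\Big)\log\theta.$$

As $p\to0$, $Z$ and $Z'$ converge in law to independent Poisson variables of mean $1/\varepsilon$. By the central limit theorem, the mean absolute difference of these limits exceeds $8$ for a small enough absolute $\varepsilon$. By Fatou's lemma, $\lambda(N,2)>0$ for all small $p$. ∎

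## B Lemmas on cancellation

### B.1 Almost every step size is regular

**Lemma 8.** *Under A1, Lebesgue-almost every $\eta>0$ is regular.*

*Proof.* Condition (R1) excludes finitely many values.

For (R2), fix the samples. As a function of $\eta$, $\det M$ is a polynomial of degree at most $dN$ that equals $1$ at $0$. So $\det M=\prod_{i=1}^{dN}(1-a_i\eta)$ for some $a_i\in\mathbb C$. For all $a\in\mathbb C$ and $R>0$,

$$\int_0^R\max\{1,|1-a\eta|^{-1/2}\}\,d\eta\le5R.$$

Indeed, $|1-a\eta|\ge1/2$ on $[0,R]$ if $\operatorname{Re}a\le1/(2R)$. Otherwise $|1-a\eta|\ge|\eta-1/\operatorname{Re}a|/(2R)$.

Put $W_{N,P}=\log_-|\det M|/(2dN)$. The inequality between geometric and arithmetic means gives $\int_0^R\mathbb Ee^{W_{N,P}}d\eta\le5R$. Hence $\sum_{N,P}(NP)^{-2}\,\mathbb Ee^{W_{N,P}}$ is finite for almost every $\eta$.

If $W\ge0$ and $\mathbb Ee^W\le K$, Markov's inequality gives $(\mathbb EW^2)^{1/2}\le\log K+2$. We apply this to $W_{N,P}$, with $K=O((NP)^2)$. We also apply it to $\log_+\|M\|$, with $K=1+(\mathbb E\|A\|)^N$. Since $\|M^{-1}\|\le\|M\|^{d-1}/|\det M|$, (R2) follows. ∎

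### B.2 Short products are nondegenerate

**Lemma 9.** *Assume A1, A2 and (R1). There is $m_0$ such that, for each $m\ge m_0$, some $\delta_m\in(0,1)$ satisfies*

$$\mathbb P\big(|\langle u,\Pi_mv\rangle-t|>\delta_m\big)\ge\delta_m\qquad\text{for all unit }u,v\text{ and all }t\in\mathbb R.$$

*Proof.* Let $V_m(v)$ be the span of the images of $v$ under words of length exactly $m$. The matrix $\bar A$ is invertible and lies in the span of $\mathcal S$. Hence $V_{m+1}\supseteq\bar AV_m$, and $\dim V_m$ is nondecreasing.

Let $V$ be one of these spaces of maximal dimension. The later ones are then $\bar A^jV$, so

$$A\bar A^jV\subseteq\bar A^{j+1}V\qquad(A\in\mathcal S,\ j\ge0).$$

The exterior powers of $\bar A^2$ are positive definite. Therefore $\bar A^{2j}V$ converges to a subspace $V_\infty$ of the same dimension, which is invariant under $\bar A^2$. By (R1), $\bar A$ is a polynomial in $\bar A^2$, so $\bar AV_\infty=V_\infty$. Passing to the limit above gives $AV_\infty\subseteq V_\infty$ for all $A\in\mathcal S$. By A2, $\dim V=d$.

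The sets $\{v:V_m(v)=\mathbb R^d\}$ are open, increase with $m$, and cover the unit sphere. So one of them, with index $m_1$, contains the sphere. Take $m_0=2m_1+1$.

Suppose that $m\ge m_0$ and that $\langle u,\Pi_mv\rangle$ is almost surely constant. Varying the factor in position $m_1+1$ gives $\langle x,(A-A')y\rangle=0$ for all $x,y\in\mathbb R^d$ and $A,A'\in\mathcal S$. This contradicts A2.

Finally, if no $\delta_m$ existed, then $\langle u_j,\Pi_mv_j\rangle-t_j$ would tend to $0$ in probability along some sequence. The $t_j$ would be bounded, and a convergent subsequence would make some $\langle u,\Pi_mv\rangle$ constant. ∎

### B.3 Lower bound for one phase

**Lemma 10.** *Under the hypotheses of Theorem 2, for every $\varepsilon>0$ there is $c>0$ such that, for all large $N$,*

$$\mathbb P\big(|\langle u,Mv\rangle-t|\le e^{N(\psi(\rho)-\varepsilon)}\big)\le e^{-cN}\qquad\text{for all unit }u,v\text{ and all }t\in\mathbb R.$$

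*Proof.* Fix $\rho'\in(0,\rho)$ and an integer $m$, both to be chosen at the end. Put $m'=m+m_0$, $\delta=\delta_{m_0}$ and $k=\lfloor(N-m_0)/m'\rfloor$.

*Step 1: one machine.* Split the product into independent factors,

$$\Pi_N=J_kB_kJ_{k-1}\cdots B_1J_0.$$

The $B_i$ have length $m$, and $J_0,\dots,J_{k-1}$ have length $m_0$. The length of $J_k$ lies in $[m_0,m_0+m')$. Let $\delta'$ be the least constant of Lemma 9 over this range.

Condition on all the $B_i$, and let $u_i$ be a top right singular vector of $B_i$. Reveal $J_0,J_1,\dots$ in order. Given the current vector $y$, Lemma 9 shows that with probability at least $\delta$,

$$\|B_iJ_{i-1}y\|\ge\|B_i\|\,|\langle u_i,J_{i-1}y\rangle|\ge\delta\|B_i\|\|y\|.$$

Apply Lemma 9 once more, to $J_k$. For $Z=\langle u,\Pi_Nv\rangle$ and every $t$, we obtain

$$\mathbb P\Big(|Z-t|>\delta'\delta^k\prod_i\|B_i\|\ \Big|\ B_1,\dots,B_k\Big)\ge\delta'\delta^k.\tag{6}$$

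*Step 2: tilting.* Let $\kappa(s)=\log\mathbb E\|\Pi_m\|^s$. This function is smooth on $(0,q)$ and is at least $m\Lambda(s)$. It tends to $0$ as $s\to0$, because $\Pi_m\ne0$ almost surely. Hence $(\kappa(s)+m'\rho')/s$ attains its minimum over $(0,2]$ at some $s$.

Put $x=\kappa'(s)$ and $\mathcal I=sx-\kappa(s)$. The first-order condition says that $\mathcal I\le m'\rho'$, with equality if $s<2$. In both cases,

$$x+\frac{m'\rho'-\mathcal I}2=\frac{\kappa(s)+m'\rho'}s\ge m\big(\psi(\rho')+\rho'\big).\tag{7}$$

Under the law with density $\|B\|^se^{-\kappa(s)}$, the variable $\log\|B\|$ has mean $x$. For large $k$, the event $|\sum_i\log\|B_i\|-kx|\le k$ thus has tilted probability at least $1/2$. Undoing the tilt, its true probability is at least $\frac12e^{-k(\mathcal I+2)}$. Together with (6), this gives

$$1-\mathcal Q(Z,r_0)\ge\tfrac12\delta'\delta^ke^{-k(\mathcal I+2)},\qquad r_0=\delta'\delta^ke^{k(x-1)}.$$

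*Step 3: averaging.* Apply (5) with $r=r_0e^{k(m'\rho'-\mathcal I)/2}\ge r_0$. This yields

$$\mathcal Q\big(\langle u,Mv\rangle,r/P\big)\le c_0\sqrt{2/\delta'}\,\exp\Big(\tfrac12\big[k\big(m'\rho'+2+\log\tfrac1\delta\big)-\log P\big]\Big).$$

Since $km'/N\to1$, the right side is exponentially small in $N$ once $m$ is large enough that $(2+\log\frac1\delta)/m'<\rho-\rho'$. Moreover, by (7),

$$\lim\frac1N\log\frac rP\ge\frac m{m'}\big(\psi(\rho')+\rho'\big)-\frac{1+\log(1/\delta)}{m'}-\rho.$$

The function $\psi$ is concave, and finite by (2), so it is continuous on $(0,\infty)$. Choose $\rho'$ close to $\rho$ and then $m$ large, so that the last expression exceeds $\psi(\rho)-\varepsilon$. None of these choices depends on $u$, $v$ or $t$. ∎

## C Proof of Theorem 2

We drop the argument $\rho$ from $\psi$ and $\psi_\pm$.

**Upper bound.** Subadditivity of $x\mapsto x^s$ for $s\le1$, and the von Bahr–Esseen inequality applied to each matrix entry, give

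$$\begin{aligned}\mathbb E\|M\|^s&\le P^{1-s}\,\mathbb E\|\Pi_N\|^s&&(0<s\le1),\\ \mathbb E\|M-\bar A^N\|^s&\le c_d\,P^{1-s}\,\mathbb E\|\Pi_N\|^s&&(1\le s\le2).\end{aligned}\tag{8}$$

Both right sides equal $\exp(Nsh_\rho(s)+o(N))$. By (1) and Jensen's inequality, $\lambda(N,P)\le(sN)^{-1}\log\mathbb E\|M\|^s$. Since $\|\bar A^N\|=e^{N\lambda_{\rm GD}}$, we obtain $\limsup\lambda(N,P)\le\varphi(\rho)$.

**From one phase to the rate.** For a unit vector $u$ and $\tau\in(0,1]$, define the norm $|v|_\tau=\max\{|\langle u,v\rangle|,\tau\|v\|\}$. Conditioning phase by phase in (1) gives

$$N\lambda(N,P)\ge\inf_{v\ne0}\mathbb E\log\frac{|Mv|_\tau}{|v|_\tau}.$$

Suppose that $|\log\tau|=O(N)$, and that for each $v$ the ratio is at least $e^{N\beta}$ outside an event of probability at most $e^{-cN}$. The ratio is always at least $\tau/\|M^{-1}\|$. By the Cauchy–Schwarz inequality and (R2), the exceptional event costs at most $O(N^2e^{-cN/2})$. Therefore

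$$\inf_{v\ne0}\mathbb E\log\frac{|Mv|_\tau}{|v|_\tau}\ge N\beta-o(1).\tag{9}$$

**First lower bound.** Take $\tau=1$, which gives the Euclidean norm. Lemma 10 and (9) yield

$$\liminf\lambda(N,P)\ge\liminf\frac1N\inf_{\|v\|=1}\mathbb E\log\|Mv\|\ge\psi.\tag{10}$$

If $\psi_-\le\psi_+$ or $\lambda_{\rm GD}\le\psi_+$, then $\varphi=\psi$ and the proof is complete.

**Second lower bound.** It remains to treat $\psi=\psi_+<\lambda_{\rm GD}$. Here $\varphi\le\lambda_{\rm GD}$, so it suffices to show $\liminf\lambda(N,P)\ge\lambda_{\rm GD}$.

Let $u$ be a unit eigenvector of $\bar A$ whose eigenvalue has the largest modulus, and put $\tau=e^{N(\psi-\lambda_{\rm GD})}$. By (8) and Markov's inequality, $\|M-\bar A^N\|\le e^{N(\psi+\varepsilon)}$ outside an exponentially unlikely event. Fix a unit vector $v$.

If $|\langle u,v\rangle|\ge\tau e^{2\varepsilon N}$, then

$$|\langle u,\bar A^Nv\rangle|=e^{N\lambda_{\rm GD}}|v|_\tau\ge e^{N(\psi+2\varepsilon)}.$$

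So $|Mv|_\tau\ge\frac12e^{N\lambda_{\rm GD}}|v|_\tau$ outside that event, for large $N$.

Otherwise $|v|_\tau\le\tau e^{2\varepsilon N}$. By Lemma 10, outside an exponentially unlikely event,

$$|Mv|_\tau\ge|\langle u,Mv\rangle|\ge e^{N(\psi-\varepsilon)}\ge e^{N(\lambda_{\rm GD}-3\varepsilon)}|v|_\tau.$$

Thus (9) applies with $\beta=\lambda_{\rm GD}-3\varepsilon$. Let $\varepsilon\to0$. ∎

## D Proofs of Theorem 3 and Corollary 4

### D.1 Theorem 3, part 1

For $c>e^{\Lambda(1)}$, the norm

$$\|v\|_c=\sum_{k\ge0}c^{-k}\,\mathbb E\|\Pi_kv\|$$

is finite and satisfies $\mathbb E\|Av\|_c\le c\|v\|_c$. Doubly stochastic mixing cannot increase $\sum_p\|w_p-w^\star\|_c$. So $c^{-k}\sum_p\|w_{p,k}-w^\star\|_c$ is a nonnegative supermartingale, and it is almost surely bounded. Letting $c\downarrow e^{\Lambda(1)}$ proves the first claim. In particular $\lambda(N,P)\le\Lambda(1)$.

For regular $\eta$ and $\rho>\rho_1$, (3) gives $\varphi(\rho)\ge\psi(\rho)\ge\Lambda(1)-(\rho-\rho_1)/2$. Theorem 2 then gives $\sup_{N,P}\lambda(N,P)=\Lambda(1)$.

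### D.2 Theorem 3, part 2

Let $\eta_1$ be the supremum of the step sizes with $\Lambda(1)\le0$. By definition, $\Lambda(1)>0$ above $\eta_1$, and (2) gives $\eta_1\le2/\|\Sigma\|$.

The kernel of $\Sigma$ is the common kernel of the matrices $H$, so A2 makes $\Sigma$ positive definite. For small $\eta$ we then have $\mathbb EA^2\preceq I$, and so $\Lambda(1)\le\Lambda(2)/2\le0$. Hence $\eta_1>0$.

**An extremal norm.** Take $\eta^{(j)}\to\eta_1$ with $\Lambda(1)\le0$ at each $\eta^{(j)}$, and take $c_j\downarrow1$. Rescale the corresponding norms $\|\cdot\|_{c_j}$ to have maximum $1$ on the Euclidean sphere. They are then $1$-Lipschitz, so a subsequence converges to a nonzero seminorm $\|\cdot\|_*$. By dominated convergence,

$$\mathbb E\|(I-\eta_1H)v\|_*\le\|v\|_*\qquad\text{for all }v.\tag{11}$$

By (11), the kernel of this seminorm is an invariant subspace. By A2, it is a norm.

**Strict negativity below $\eta_1$.** Let $\eta=t\eta_1$ with $0<t<1$. In this paragraph, $A$ and words refer to the step size $\eta_1$. The product at step size $\eta$ is

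$$\Pi'_k=\prod_{i\le k}\big((1-t)I+tA_i\big)=\sum_{S\subseteq\{1,\dots,k\}}t^{|S|}(1-t)^{k-|S|}A_S,$$

where $A_S$ is the ordered product over $S$.

Suppose that $\Lambda(1)\ge0$ at $\eta$. By (11), $\mathbb E\|\Pi_k'v\|_*$ is nonincreasing in $k$. Its maximum over $\|v\|_*=1$ is submultiplicative, so it must equal $1$ for every $k$. By compactness, a single $v$ with $\|v\|_*=1$ has $\mathbb E\|\Pi'_kv\|_*=1$ for all $k$.

Since $\mathbb E\|A_Sv\|_*\le1$, the triangle inequality applied to the sum above is an equality almost surely, and hence for all $A_i\in\mathcal S$. A vector $\ell$ of dual norm $1$ that norms $\Pi_k'v$ then satisfies $\langle\ell,A_Sv\rangle=\|A_Sv\|_*$ for all $S$.

Finitely many words are all subwords of their concatenation. By compactness, a single $\ell$ therefore satisfies $\langle\ell,Wv\rangle=\|Wv\|_*$ for every word $W$. It follows that

$$1=\mathbb E\|\Pi_k'v\|_*=\langle\ell,(I-\eta\Sigma)^kv\rangle\qquad\text{for all }k.$$

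This is impossible, because $\|I-\eta\Sigma\|<1$. ∎

### D.3 Proof of Corollary 4

Since $\lambda_{\rm SGD}<0$, (2) gives $\Lambda(s)<0$ for small $s$, so $\rho_->0$. The inequality $\Lambda(s)\ge\Lambda(1)+a(s-1)$, with $\Lambda(1)>0$, gives

$$\rho_-\le a-\Lambda(1)<a+\Lambda(1)\le\rho_+\le\Lambda(2).$$

**Divergence.** Let $\rho_-<\rho<\rho_+$. Then $sh_\rho(s)\ge(1-s)(\rho-\rho_-)$ for $s<1$, and $sh_\rho(s)\ge(s-1)(\rho_+-\rho)$ for $s>1$. Also $h_\rho$ is continuous with $h_\rho(1)>0$. Hence $\psi(\rho)>0$.

In the window (4), $(\log P)/N$ stays in a compact subset of $(\rho_-,\rho_+)$. Applying (10) along subsequences shows that, for all large $P$ and throughout the window,

$$N\lambda(N,P)\ge\inf_{\|v\|=1}\mathbb E\log\|Mv\|>0.\tag{12}$$

**Long phases.** Choose $s<1$ with $\Lambda(s)+(1-s)\rho_-/(1+\varepsilon)<0$. By (8), $\mathbb E\|M\|^s<1$ for large $P$ and all $N\ge(1+\varepsilon)(\log P)/\rho_-$.

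**Short phases.** Choose $s\in(1,2]$ with $\Lambda(s)<(s-1)\rho_+/(1-\varepsilon)$. By (8), $\mathbb E\|M-\bar A^N\|^s\to0$ as $P\to\infty$, uniformly over $N\le(1-\varepsilon)(\log P)/\rho_+$. Since $\|\bar A^N\|\le\|\bar A\|<1$, we get $\mathbb E\|M\|<1$ for large $P$. ∎

## E Proof of Theorem 5

### E.1 The critical step size

**Lemma 11.** *Assume A1 and A2, and let $\eta=\eta_1$. If $\lambda(1,P)\ge0$ for some $P$, then $A^2=I$ almost surely.*

*Proof.* We first show that for any norm satisfying (11), there is $v\ne0$ such that

$$\|Wv\|_*=\|v\|_*\qquad\text{for every word }W.\tag{13}$$

Write $M^{(k)}=M_k\cdots M_1$. By (11), $\mathbb E\|M^{(k)}v\|_*\le\|v\|_*$. So the maximum of $\mathbb E\|M^{(k)}v\|_*^{1/2}$ over $\|v\|_*=1$ is at most $1$. If it were less than $1$, iterating would give $\lambda(1,P)<0$. It therefore equals $1$, at some $v_k$.

Equality in the Cauchy–Schwarz inequality forces $\|M^{(k)}v_k\|_*=1$ almost surely, hence for all sample matrices in $\mathcal S$. Giving all machines the same samples shows that $\|\Pi_kv_k\|_*=1$. The supermartingale $(\|\Pi_jv_k\|_*)_{j\le k}$ starts and ends at $1$, so it is constant. Any limit point of $(v_k)$ satisfies (13).

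The vectors $Wv$ are bounded and span $\mathbb R^d$, so each $A\in\mathcal S$ has bounded powers. By symmetry, $\|A\|\le1$. The Euclidean norm then satisfies (11), and (13) holds for it with some $v'$.

For $y=Wv'$ and $A\in\mathcal S$, this gives $\langle y,(I-A^2)y\rangle=0$. Since $I-A^2\succeq0$, we have $A^2y=y$. These vectors $y$ span $\mathbb R^d$. ∎

### E.2 The dichotomy

Under Q1, $\det A=1-\eta\|X\|^2$.

**Part 1.** If $\eta\le2/R^2$, then $\|A\|\le1$ and $\Lambda(1)\le0$. If $\eta\ge2/R^2$, then (2) gives $\Lambda(1)\ge\lambda_{\rm SGD}\ge0$, and the last inequality is strict when $\eta>2/R^2$. So $\eta_1=2/R^2$, and Theorem 3 concludes.

**Part 2.** At $\eta=\eta_1$, the identity $A^2=I$ would mean $\eta_1\|X\|^2\in\{0,2\}$, which does not hold almost surely. By Lemma 11, $\lambda(1,P)<0$ at $\eta_1$ for every $P$.

We next show that $\eta_1<2/\|\Sigma\|$. Otherwise $\bar Av=-v$ for some $v$ with $\|v\|_*=1$. Choose $\ell$ of dual norm $1$ with $\langle\ell,v\rangle=1$. Then

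$$1=\mathbb E\,(-1)^k\langle\ell,\Pi_kv\rangle\le\mathbb E|\langle\ell,\Pi_kv\rangle|\le1.$$

So $(-1)^k\langle\ell,Wv\rangle\ge0$ for every word $W$ of length $k$.

Since $\lambda_{\rm SGD}<0$, (2) provides an input $x$ in the support with $|1-\eta_1\|x\|^2|<1$. The powers of $I-\eta_1xx^\top$ converge to the orthogonal projection $\Omega$ onto $x^\perp$. Insert even and odd powers between two words $W$ and $W'$. The two sign conditions give $\langle\ell,W\Omega W'v\rangle=0$. By A2, $\Omega=0$, which contradicts $d\ge2$.

Now fix $\eta''\in(\eta_1,2/\|\Sigma\|)$. On $[\eta_1,\eta'']$, the norm $\|\bar A\|$ is bounded by a constant less than $1$. For $N=1$, the law of large numbers gives $P_0$ such that $\mathbb E\|M\|<1$ on this interval for all $P\ge P_0$.

For each $P<P_0$, (1) expresses $\lambda(1,P)$ as the infimum over $k\ge1$ and $\delta>0$ of $k^{-1}\mathbb E\log(\delta+\|M^{(k)}\|)$. These functions are continuous in $\eta$. So $\lambda(1,P)$ is upper semicontinuous, and it remains negative near $\eta_1$.

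Together with Theorem 3, this gives $\eta'\in(\eta_1,\eta'']$ such that $\lambda_{\rm GD}<0$ and $\lambda(1,P)<0$ for all $P$ and all $\eta<\eta'$. The case $P=1$ covers serial SGD and OSA. Corollary 4 applies to every regular $\eta\in(\eta_1,\eta')$, and Lemma 8 completes the proof. ∎

## F Proof of Theorem 7

Let $x_1,\dots,x_n$ be the columns of $G^{1/2}$, and let $X$ be uniform among them. They span $\mathbb R^n$ and satisfy $\langle x_i,x_j\rangle=G_{ij}$. The hypotheses on $G$ place this least-squares problem in the second case of Theorem 5. We take $\eta_1$, $\eta'$ and $M$ from that problem, and let $\eta\in(\eta_1,\eta')$ be regular.

**Linearization.** Put $e(w)=G^{-1/2}(f_i(w)-y_i)_{i\le n}$, so that $f_i(w)-y_i=\langle x_i,e(w)\rangle$. Near $w^\star$, a step on sample $i$ moves $w$ by $O(\|e\|)$. By Taylor's formula, it changes $e$ into

$$(I-\eta x_ix_i^\top)e+O(\|w-w^\star\|\,\|e\|).$$

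Averaging points within distance $O(\|e\|)$ of $w$ averages their values of $e$, up to an error $O(\|e\|^2)$. Moreover $\|e\|=O(\|w-w^\star\|)$.

Fix $N$, $P$, a number of phases $k$, and $\delta>0$. On a small enough ball $U$ around $w^\star$, the point $w'$ reached from $w$ after $k$ phases therefore satisfies

$$\|e(w')-M^{(k)}e(w)\|\le\delta\|e(w)\|,\qquad\|w'-w\|\le c\,\|e(w)\|.\tag{14}$$

The bounds are uniform over the finitely many sample sequences, and the second also holds for the intermediate iterates.

**Attraction.** Suppose that $\lambda(1,P)<0$. Choose $k$ and $\delta$ with $\mathbb E\log(\delta+\|M^{(k)}\|)<0$. Let $M_i^{(k)}$ be the matrices of the successive blocks of $k$ phases. By the law of large numbers,

$$S=\sum_{j\ge0}\prod_{i=1}^j\big(\delta+\|M_i^{(k)}\|\big)<\infty\qquad\text{almost surely}.$$

By (14), until the run leaves $U$, its total displacement is at most $c\|e(w_0)\|S$. The law of $S$ does not depend on $w_0$. With probability tending to one as $w_0\to w^\star$, the run thus stays in $U$ and converges, with $e\to0$. The ball $U$ can be taken arbitrarily small.

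**Repulsion.** Let $(N,P)$ satisfy (12), and take $k=1$. The matrix $M$ takes finitely many values, all invertible by (R2). For small $\delta$, (12) and (14) give $\beta>0$ such that

$$\mathbb E\log\|e(w')\|\ge\log\|e(w)\|+\beta\qquad(w\in U,\ e(w)\ne0).$$

They also show that $e(w')\ne0$ and that the increments of $\log\|e\|$ are bounded. Since $\log\|e\|$ is bounded above on $U$, optional stopping shows that the exit time from $U$ has finite mean. ∎
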